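\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm,algorithmic}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}{Problem}

\title{Optimal nonlinear transformation of quantum amplitudes\\ and its application to leverage score states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
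\maketitle

\begin{abstract}
A quantum computer can sample quickly from the leverage scores of a block-encoded matrix, but the known algorithm leaves the row index entangled with a second register. Removing that register is a nonlinear operation on amplitudes. We determine the query cost of such operations. For a matrix with $n$ independent rows of fixed length and finite moments, and for any square-integrable function of a row, the optimal fidelity is a staircase in the number of queries. The degree-$k$ part of the function becomes available at about $n^{1/2-1/(2^{k+1}-2)}$ queries, and not earlier. Previous methods use about $\sqrt n$ queries already for squaring. We also show that every $n$-dimensional state can be squared entrywise with $\tO(n^{1/3})$ queries, which is optimal. Finally, preparing the unentangled leverage score state of a rank-$r$ matrix to error $\eps$ takes $\widetilde\Theta(\kappa\sqrt{n/r}/\eps)$ queries in the worst case, where $\kappa$ is the condition number of the block-encoding. This can be exponentially more than the cost of sampling.
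\end{abstract}

\section{Introduction}

Quantum linear algebra stores a vector in the amplitudes of a state. Linear maps of such vectors are well understood through quantum singular value transformation (QSVT) \cite{gslw}. Many computations also contain a nonlinear step, such as a pointwise product, a convolution or an activation function. The cost of these steps is much less clear.

Leverage score sampling gives a natural example. Let $A$ be a real $n\times d$ matrix of rank $r$, with compact singular value decomposition $A=UDV^T$. Its row leverage scores are $\LL_j=\|U^T\ket j\|^2$. Consider the two states
\begin{equation}\label{eq:two}
\ket{\LL_R}=\frac1{\sqrt r}\sum_{j=1}^n\sqrt{\LL_j}\,\ket j,
\qquad
\ket{\psi_A}=\frac1{\sqrt r}\sum_{j=1}^n\ket j\otimes VU^T\ket j .
\end{equation}
Suppose that $A/\alpha$ is a block of a given unitary, and let $\kappa\ge\alpha/\sigma_r$, where $\sigma_r$ is the least nonzero singular value. Shao \cite{shao} showed how to prepare $\ket{\psi_A}$ with $\tO(\kappa\sqrt{\min(n,d)/r})$ queries. For a well-conditioned matrix of full column rank this is polylogarithmic in $n$.

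The main theorem of \cite{shao} is stated for $\ket{\LL_R}$, under an explicit convention that identifies the two states. This is harmless for sampling. It matters as soon as the state takes part in interference. For instance, a swap test compares two distributions when they are given as unentangled states \cite{at}, and it fails to do so when a second register is present. For $d=1$, passing from $\ket{\psi_A}$ to $\ket{\LL_R}$ means replacing every amplitude by its absolute value. In this paper we find the cost of this step, and of nonlinear amplitude transformations in general.

\subsection{Main result}

We write the rows of $A$ as $z_1^T/\sqrt n,\dots,z_n^T/\sqrt n$. With this scaling, a unit vector with evenly spread entries has $z_j$ of order one.

\begin{prob}\label{prob}
Given a block-encoding of $A$ and a function $f:\R^d\to\R$, prepare the unit vector $\ket{f_A}$ proportional to $\sum_j f(z_j)\ket j$.
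\end{prob}

The answer is governed by the exponents
\begin{equation}\label{eq:tau}
\tau_k=\frac12-\frac1{2(2^k-1)},\qquad\text{that is,}\qquad
\tau_1=0,\quad\tau_2=\frac13,\quad\tau_3=\frac37,\quad\tau_4=\frac7{15},\quad\dots
\end{equation}

\begin{thm}[Informal version of Theorem \ref{thm:random} and Proposition \ref{prop:lower}]\label{intro:stair}
Let the $z_j$ be drawn independently from a fixed distribution $\nu$ on $\R^d$ with finite moments, and let $f\in L_2(\nu)$ have norm one. Let $f_{\le k}$ be the orthogonal projection of $f$ onto the polynomials of degree at most $k$. If $\tau_k<\tau<\tau_{k+1}$, then the best fidelity for Problem \ref{prob} with $\alpha n^\tau$ queries converges to $\|f_{\le k}\|^2$ as $n\to\infty$.
\end{thm}

The theorem gives the exact limiting fidelity for every $f$, and both directions are new. As an example, take the leverage score state of a uniformly random real unit vector. The best fidelity is $2/\pi$ below $n^{1/3}$ queries. It then jumps to $3/\pi$, stays there until $n^{7/15}$ queries, and jumps to $37/(12\pi)$.

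The algorithm does not need random inputs. For the most basic nonlinear operations we obtain tight worst-case bounds. Call a unit vector \emph{flat} if its entries are $O(n^{-1/2})$.

\begin{thm}[Informal version of Corollary \ref{cor:product}, Theorem \ref{thm:square} and Proposition \ref{prop:lower}]\label{intro:product}
Given state preparation unitaries, squaring an arbitrary $n$-dimensional state entrywise has query complexity $\widetilde\Theta(n^{1/3})$. The entrywise product of $k\ge2$ flat states, when its norm is $\Theta(n^{(1-k)/2})$, has query complexity $\widetilde\Theta(n^{\tau_k})$.
\end{thm}

After a Fourier transform, these statements become statements about convolution. For the leverage score state, the hardest matrices have heavy-tailed rows, and then no saving over $\sqrt n$ remains.

\begin{thm}[Informal version of Theorem \ref{thm:lev} and Proposition \ref{prop:levlower}]\label{intro:lev}
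Let $\kappa\ge2$ and $r\le\min(d,n/2)$, and let $\eps$ be at most a small absolute constant. Preparing $\ket{\LL_R}$ to error $\eps$ from a block-encoding has query complexity $\widetilde\Theta(\kappa\sqrt{n/r}/\eps)$.
\end{thm}

Thus the bound of \cite{shao} cannot hold for $\ket{\LL_R}$ itself. The dimension $\min(n,d)$ must become $n$, and the dependence on the error must become $1/\eps$. The sampling results of \cite{shao} are unaffected. Table \ref{table} collects the worst-case bounds. All our lower bounds allow the algorithm to discard an arbitrary workspace.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & {\bf Earlier work} & {\bf Upper bound} & {\bf Lower bound}\\ \hline
Square of any state & $\tO(\sqrt n)$ & $\tO(n^{1/3})$ & $\Omega(n^{1/3})$\\ \hline
Product of $k$ flat states & $\tO(\sqrt n)$ & $\tO(n^{\tau_k})$ & $\Omega(n^{\tau_k})$\\ \hline
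The state $\ket{\LL_R}$ & $\Omega(\kappa+\sqrt{\min(n,d)/r})$ & $\tO(\kappa\sqrt{n/r}/\eps)$ & $\Omega(\kappa\sqrt{n/r}/\eps)$\\ \hline
\end{tabular}
\caption{Query bounds for nonlinear state preparation, before and in this paper.}
\label{table}
\end{table}

The speedup has a short explanation. Two copies of a flat state $\ket u$ carry the same index with probability about $1/n$, and conditioning on this event squares the amplitudes. Amplitude amplification therefore costs $\sqrt n$. Suppose instead that we store $K$ copies without measuring them, and amplify the event that one more copy agrees with any of them. This costs $K+\sqrt{n/K}$. The point to be proved is that the other stored copies learn almost nothing about the common index, so that it stays coherent.

For the converse, we regard the state of an algorithm as a function of $z_1,\dots,z_n$. We count the rows in which this function has degree at least $i$, and show that the count for $i-1$ limits how fast the count for $i$ can grow.

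\subsection{Related works in the quantum case}

Quantum algorithms for leverage scores were given by Prakash \cite{prakash}, Liu and Zhang \cite{lz} and Shao \cite{shao}. The earlier lower bound in Table \ref{table} is from \cite{shao}. Apers and Gribling \cite{ag} removed the dependence on the condition number when the rows of $A$ can be queried. We assume only a block-encoding, as in the main theorem of \cite{shao}.

The closest work on Problem \ref{prob} is that of Guo, Mitarai and Fujii \cite{gmf} and of Rattew and Rebentrost \cite{rr}. They encode the amplitudes in a diagonal matrix and apply QSVT to it. On a flat state this matrix has norm about $n^{-1/2}$, so a nonlinear effect of constant size takes about $\sqrt n$ queries. Entrywise products by postselection on several copies are studied in \cite{holmes}.

The related index erasure problem asks for a superposition over the image of an injective function on $n$ points. It needs $\Omega(\sqrt n)$ queries when the range is large \cite{amrr,lr}. There the register to be erased has dimension $n$. In our hard instances it holds only a sign, and Theorem \ref{intro:stair} shows that it can then be cheaper to erase.

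The exponents \eqref{eq:tau} are those of finding a $k$-fold collision in a random function. The algorithms for that problem are due to Brassard, H{\o}yer and Tapp \cite{bht}, Hosoyamada et al.\ \cite{hstx} and Liu and Zhandry \cite{liuzh}, and the matching lower bound is in \cite{liuzh}. We borrow their hierarchy of tables. Our tables are in superposition, and the output has to be a prescribed pure state. The algorithm for squaring arbitrary states adapts the quantum walk for element distinctness \cite{ambainis,mnrs} in the same way.

Our degree count is an analogue, for amplitudes, of Zhandry's recording method \cite{zhandry,hm}, and its recursion is modelled on \cite{liuzh}. We interpolate queries in continuous time as in \cite{fg}. The lower bound in Theorem \ref{intro:lev} is a version of the polynomial method \cite{bbcmw} with band-limited functions. A staircase of polynomial projections, with different thresholds, also occurs in classical kernel regression \cite{gmmm}.

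\subsection{Outline of this paper}

Section \ref{sec:pre} fixes the model and recalls the tools. Section \ref{sec:alg} contains the algorithms for polynomial transformations. Section \ref{sec:lev} treats leverage score states. Section \ref{sec:lower} proves all the lower bounds.

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, and $u\circ v$ for the entrywise product. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\nu$ is the norm of $L_2(\nu)$. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\log(n/\eps)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Some necessary results on quantum computing}

\begin{defn}[Block-encoding \cite{gslw}]
An $\alpha$-block-encoding of $A$ is a unitary that has $A/\alpha$ as its submatrix in a prescribed set of rows and columns. A query is one application of this unitary or its inverse, possibly controlled.
\end{defn}

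We use exact block-encodings. A state preparation unitary is a $1$-block-encoding of a unit column vector. An algorithm must work for every block-encoding of its input, and it is charged only for queries. Its output is the reduced state $\rho$ of a designated register. For a target $\ket\phi$, the \emph{fidelity} is $\bra\phi\rho\ket\phi$ and the \emph{error} is the trace distance between $\rho$ and $\ket\phi\bra\phi$.

For a matrix with singular value decomposition $X=\sum_i\sigma_i\ket{u_i}\bra{v_i}$ and an odd function $p$, write $p(X)=\sum_ip(\sigma_i)\ket{u_i}\bra{v_i}$.

\begin{lem}[QSVT; Corollary 18 and Lemmas 22, 25 and 29 of \cite{gslw}]\label{lem:qsvt}
Let a $1$-block-encoding of $X$ be given, and let $0<\theta\le1$ and $0<\xi<1/2$.
\begin{enumerate}
\item There is a real odd polynomial $p$ of degree $m=O(\theta^{-1}\log(1/\xi))$ with $|p|\le1$ on $[-1,1]$ and $p\ge1-\xi$ on $[\theta,1]$. A $1$-block-encoding of $p(X)$ can be implemented with $m$ queries. Moreover, $\|p(X)-p(X')\|\le4m\sqrt{\|X-X'\|}$ whenever $\|X'\|\le1$.
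\item If all nonzero singular values of $X$ are at least $\theta$, then the controlled reflection about $\ker X$ can be implemented to accuracy $\xi$ with $O(\theta^{-1}\log(1/\xi))$ queries.
\end{enumerate}
\end{lem}

Apply the first part, with $\xi^2/2$ in place of $\xi$, to a single column $x$ of norm at least $\theta$. The resulting state is within Euclidean distance $\xi$ of $\ket0\otimes x/\|x\|$. We refer to this as \emph{amplifying} $x$, and we use three of its properties. First, it introduces no phase depending on $x$, so it can be run in superposition over different $x$. Second, if the ancilla is measured and found to be $0$, the remaining state is exactly $x/\|x\|$. Third, if $x$ is obtained by applying a block-encoded matrix to an initial state, the procedure uses only one copy of that state and $O(\theta^{-1}\log(1/\xi))$ controlled reflections about it.

\subsection{Matrices with random rows}

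\begin{defn}[Random row model]\label{def:random}
Fix a distribution $\nu$ on $\R^d$ all of whose moments are finite, and a nonzero real function $f\in L_2(\nu)$. Put $\Sigma=\E_\nu zz^T$. The matrix $A$ has rows $z_j^T/\sqrt n$, where $z_1,\dots,z_n$ are independent samples from $\nu$. The normalization $\alpha\ge\max(1,2\|\Sigma\|^{1/2})$ may depend on $n$. Let $f_{\le k}$ be the orthogonal projection of $f$ onto the polynomials of total degree at most $k$, and put
\[
F_k=\|f_{\le k}\|_\nu^2/\|f\|_\nu^2 .
\]
\end{defn}

In this model, limits are taken as $n\to\infty$, and implied constants may depend on $d,\nu,f$ and $k$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:cov}
\|A^TA-\Sigma\|\le(\log n)/\sqrt n .
\end{equation}
In particular, an $\alpha$-block-encoding exists with probability $1-o(1)$. The state $\ket{f_A}$ is also defined with probability $1-o(1)$. The exceptional events do not affect limits of expected fidelities, and we ignore them.

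\section{Quantum speedups of nonlinear amplitude transformations}\label{sec:alg}

\subsection{Polynomial transformations}

In this subsection $d$ and $k$ are fixed, $\alpha\ge1$, and $A$ may be complex. Put
\[
y_j=(1,z_j)\in\CC^{d+1},\qquad s_j=\|y_j\|^2\ge1,\qquad \mu_i=\frac1n\sum_{j}s_j^i .
\]
Then $1=\mu_0\le\mu_1\le\cdots$. We assume that $\mu_{2k}\le M$ for a constant $M$. We will prepare the unit vectors
\[
\ket{w_i}=\frac1{\sqrt{n\mu_i}}\sum_j\ket j\otimes y_j^{\otimes i},\qquad i=1,\dots,k .
\]

One query gives a $1$-block-encoding of the column
\begin{equation}\label{eq:x}
x=\frac1{\alpha\sqrt{n(d+1)}}\sum_j\ket j\otimes y_j .
\end{equation}
To see this, put the second register in the uniform superposition over $a\in\{0,\dots,d\}$. For $a\ge1$, apply $A/\alpha$ to a copy of $\ket a$. For $a=0$, prepare the uniform superposition over $[n]$ with amplitude $1/\alpha$.

The next lemma is the main step. It raises the degree by one.

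\begin{lem}\label{lem:step}
Let $1\le i<k$ and $1\le L\le K\le n$. With $O(\alpha L\sqrt{n/K}\log n)$ queries, one can turn $\ket{w_i}^{\otimes K}$ into $\ket{w_{i+1}}^{\otimes L}$ with error at most
\[
\sqrt{ML^2/K}+\sqrt{2MK^2/n}+1/n .
\]
\end{lem}

\begin{proof}
Decompose $\ket{w_i}^{\otimes K}=\sum_\jj\ket{W_\jj}$ according to the list $\jj=(j_1,\dots,j_K)$ of row indices. The squared norms $\|W_\jj\|^2$ form the product distribution $\pi^K$, where $\pi_j=s_j^i/(n\mu_i)$. For each $\jj$ define a unit vector, the \emph{pointer state}, by
\[
\ket{\phi_\jj}=S_\jj^{-1/2}\sum_{l=1}^K\ket l\otimes y_{j_l},\qquad S_\jj=\sum_{l=1}^Ks_{j_l}.
\]

\emph{Preparing the pointers.} Suppose the entries of $\jj$ are distinct. Project the first register of \eqref{eq:x} onto $\{j_1,\dots,j_K\}$ and relabel $\ket{j_l}$ as $\ket l$. This uses no further query. It gives a positive multiple of $\ket{\phi_\jj}$ of norm at least $\sqrt{K/(n(d+1))}/\alpha$. Amplifying it to accuracy $n^{-2}$ takes $O(\alpha\sqrt{n/K}\log n)$ queries. We do this in $L$ fresh registers, controlled on $\jj$.

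Under $\pi^K$, a repeated entry has probability at most $\binom K2\mu_{2i}/(n\mu_i^2)\le MK^2/(2n)$. So the result is within Euclidean distance $1/n+\sqrt{2MK^2/n}$ of
\[
\ket\Phi=\sum_\jj\ket{W_\jj}\otimes\ket{\phi_\jj}^{\otimes L}.
\]

\emph{An ideal state.} Let $\bar s=\E_\pi s_j=\mu_{i+1}/\mu_i$. For a list $\mathbf l=(l_1,\dots,l_L)$ of distinct elements of $[K]$, put
\[
\ket{\Phi_{\mathbf l}}=\bar s^{-L/2}\sum_\jj\ket{W_\jj}\otimes\bigotimes_{t=1}^L\big(\ket{l_t}\otimes y_{j_{l_t}}\big).
\]
This is a product of unit vectors. For each $t$, the stored copy number $l_t$ and the vector part of pointer $t$ together form $\ket{w_{i+1}}$. The other stored copies remain $\ket{w_i}$.

There are $(K)_L=K(K-1)\cdots(K-L+1)$ lists $\mathbf l$, and the states $\ket{\Phi_{\mathbf l}}$ are orthonormal. Let $\ket{\Phi^*}$ be their uniform superposition. The algorithm ends by measuring $\mathbf l$ and collecting the registers it names. On $\ket{\Phi^*}$ this returns exactly $\ket{w_{i+1}}^{\otimes L}$.

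\emph{Comparing the two states.} By symmetry,
\[
\langle\Phi^*|\Phi\rangle
=\sqrt{(K)_L}\;\bar s^{-L/2}\,\E_{\pi^K}\big[s_{j_1}\cdots s_{j_L}S_\jj^{-L/2}\big]
=\sqrt{(K)_L}\;\bar s^{L/2}\,\E'\big[S_\jj^{-L/2}\big].
\]
Here $\E'$ draws $j_1,\dots,j_L$ from the distribution $\pi_js_j/\bar s$, and the other indices from $\pi$. We have $\E'S_\jj=\bar s\,(K+(\lambda-1)L)$, where $\lambda=\mu_i\mu_{i+2}/\mu_{i+1}^2$ lies in $[1,M]$. Since $S\mapsto S^{-L/2}$ is convex, Jensen's inequality gives
\[
\langle\Phi^*|\Phi\rangle^2\ge\frac{(K)_L}{K^L}\Big(1+\frac{(\lambda-1)L}K\Big)^{-L}
\ge1-\frac{L^2}{2K}-\frac{(\lambda-1)L^2}K\ge1-\frac{ML^2}K .
\]
So the two states have trace distance at most $\sqrt{ML^2/K}$. Adding the errors proves the lemma.
\end{proof}

\begin{algorithm}[h]
\caption{A quantum algorithm for polynomial amplitude transformations}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An $\alpha$-block-encoding of $A$, and a polynomial $P$ of degree at most $k$.
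\ENSURE An approximation of $\ket{P_A}$.
\STATE Set $K_i=\lceil n^{t_i}\rceil$ with $t_i=(2^{k-i}-1)/(2^k-1)$, for $i=1,\dots,k$. Note that $K_k=1$.
\STATE Prepare $K_1$ copies of $\ket{w_1}$ by amplifying \eqref{eq:x} to accuracy $n^{-2}$.
\STATE For $i=1,\dots,k-1$, use Lemma \ref{lem:step} to turn $K_i$ copies of $\ket{w_i}$ into $K_{i+1}$ copies of $\ket{w_{i+1}}$.
\STATE Write $P(z)=\langle c,(1,z)^{\otimes k}\rangle$ for a fixed vector $c$. Measure whether the second register of $\ket{w_k}$ is in the state $c/\|c\|$. If so, return the first register. Otherwise go back to Step 2, at most $O(\log n)$ times.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:poly}
Fix $d,k\ge1$, a constant $M$, and a polynomial $P$ in $d$ variables of degree at most $k$. Suppose that $\mu_{2k}\le M$ and $n^{-1}\sum_j|P(z_j)|^2\ge1/M$. Then Algorithm \ref{alg} prepares $\ket{P_A}$ with error $O(n^{\tau_k-1/2})$, using $O(\alpha n^{\tau_k}\log^2n)$ queries.
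\end{thm}

\begin{proof}
The exponents satisfy
\[
t_i\le t_1=\tau_k,\qquad t_{i+1}-t_i/2=\tau_k-1/2 .
\]
Hence Step 2 and each round of Step 3 take $O(\alpha n^{\tau_k}\log n)$ queries. Also, both $K_{i+1}/\sqrt{K_i}$ and $K_i/\sqrt n$ are $O(n^{\tau_k-1/2})$. Errors in trace distance add over the rounds, so Step 3 returns $\ket{w_k}$ with error $O(n^{\tau_k-1/2})$.

On the exact state $\ket{w_k}$, Step 4 succeeds with probability
\[
\frac{n^{-1}\sum_j|P(z_j)|^2}{\|c\|^2\mu_k}\ge\frac1{\|c\|^2M^2},
\]
and it then returns $\ket{P_A}$. This probability is bounded below by a constant. So conditioning on success multiplies the error by a constant, and $O(\log n)$ attempts all fail with probability at most $1/n$.
\end{proof}

Apart from the queries, the main work is to look up an index in the list $\jj$. One can compute a sorted copy of $\jj$ reversibly, use binary search, and uncompute the copy at the end of the round. If reading a quantum array at a superposed address has polylogarithmic cost, this makes the additional running time $\tO(\alpha n^{\tau_k})$. Without such access we claim a saving in queries only.

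\begin{cor}\label{cor:product}
Fix $k\ge2$ and $B\ge1$. Let $u_1,\dots,u_k\in\CC^n$ be unit vectors given by state preparation unitaries. Suppose their entries have modulus at most $B/\sqrt n$, and $\|u_1\circ\dots\circ u_k\|\ge n^{(1-k)/2}/B$. Then the normalized entrywise product can be prepared with error $o(1)$ using $\tO(n^{\tau_k})$ queries.
\end{cor}

\begin{proof}
Map $\ket a$ to $\ket a\ket{u_a}$ and project the first register onto the uniform superposition. This is a $\sqrt k$-block-encoding of the matrix with columns $u_1,\dots,u_k$. Apply Theorem \ref{thm:poly}, with $P$ the product of the $k$ coordinates.
\end{proof}

\begin{thm}\label{thm:random}
In the random row model, for each $k\ge1$ there is an algorithm for Problem \ref{prob} that makes $O(\alpha n^{\tau_k}\log^2n)$ queries and has expected fidelity at least $F_k-o(1)$.
\end{thm}

\begin{proof}
We may assume $F_k>0$. Take $P=f_{\le k}$. By the law of large numbers, the hypotheses of Theorem \ref{thm:poly} hold with probability $1-o(1)$ for a suitable $M$. For the same reason, $|\langle f_A|P_A\rangle|^2$ converges in probability to $\langle f,P\rangle_\nu^2/(\|f\|_\nu^2\|P\|_\nu^2)=F_k$.
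\end{proof}

\subsection{Squaring an arbitrary state}

For squaring we can drop the moment assumption and reach high accuracy. We now amplify the event that two of the stored copies agree with each other.

\begin{thm}\label{thm:square}
Given a state preparation unitary for any unit vector $u\in\CC^n$ and $0<\eps<1/2$, one can prepare $u\circ u/\|u\circ u\|$ with error $\eps$ using $O(n^{1/3}\log^3(n/\eps))$ queries.
\end{thm}

\begin{proof}
Let $q=\sum_j|u_j|^4\ge1/n$, $K=\lceil n^{1/3}\rceil+1$ and $\beta=K\sqrt q$. Two queries give a $1$-block-encoding of $u\circ u$: prepare two copies, project onto equal indices, and erase one index. This vector has norm $\sqrt q$. We first amplify it with threshold $1/(2K)$ and measure the ancilla. Success gives the exact target. If $\beta\ge1/2$, failure has probability at most $\eps$. So it suffices to give a second stage that is correct when $\beta<1/2$.

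Define a linear map, independent of $u$, by
\[
C\ket\jj=\ket\jj\otimes\sum_{l<l':\,j_l=j_{l'}}\ket{l,l'},\qquad \jj\in[n]^K .
\]
In the vector $Cu^{\otimes K}$, the term with label $(l,l')$ holds $\sum_ju_j^2\ket{j,j}$ in positions $l,l'$ and $u$ elsewhere. So measuring the label in the normalized vector yields the exact target. Also $\|Cu^{\otimes K}\|^2=\binom K2q\ge\beta^2/4$.

Let $m(\jj)$ be the number of positions whose value occurs more than once in $\jj$. Then $\|C\ket\jj\|\le m(\jj)$. Draw $\jj$ by measuring $u^{\otimes K}$. Any given $b\ge2$ positions agree with probability $\sum_j|u_j|^{2b}\le q^{b/2}$. A set of $m$ positions has at most $m!$ partitions, so
\[
\Pr[m(\jj)=m]\le\binom Km m!\,q^{m/2}\le\beta^m .
\]
Let $C'$ agree with $C$ on the lists with $m(\jj)\le m_0$ and vanish on the others. Then
\[
\frac{\|(C-C')u^{\otimes K}\|^2}{\|Cu^{\otimes K}\|^2}\le4\sum_{m>m_0}m^2\beta^{m-2}\le(\eps/8)^2
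\]
for some $m_0=O(\log(1/\eps))$. The map $C'/m_0$ has orthogonal columns of norm at most one, so it can be block-encoded without queries. Moreover $\|C'u^{\otimes K}\|/m_0\ge K/(4m_0\sqrt n)$. We amplify this vector to accuracy $\eps/4$. This takes one copy of $u^{\otimes K}$ and $O(K^{-1}\sqrt n\log^2(1/\eps))$ reflections about it.

To implement a reflection, consider
\[
X=K^{-1/2}\sum_{l=1}^K\ket l\otimes(I-\ket u\bra u)_l ,
\]
where the subscript names the register acted on. Two queries give a $1$-block-encoding of $X$. Its kernel is spanned by $u^{\otimes K}$, and its nonzero singular values are at least $K^{-1/2}$. By Lemma \ref{lem:qsvt}, $O(\sqrt K\log(n/\eps))$ queries per reflection make their total error at most $\eps/4$. The overall error is at most $\eps$, and the overall cost is $O((K+\sqrt{n/K})\log^3(n/\eps))$.
\end{proof}

\section{An application to leverage score states}\label{sec:lev}

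\subsection{Random design matrices}

Consider the random row model with $\Sigma$ invertible. Then $\LL_j=z_j^T(A^TA)^{-1}z_j/n$. On the event \eqref{eq:cov} we have
\[
\sqrt{n\LL_j}=(1+o(1))\,\|\Sigma^{-1/2}z_j\|
\]
uniformly in $j$. So $\ket{\LL_R}$ is within $o(1)$ of $\ket{f_A}$ for $f(z)=\|\Sigma^{-1/2}z\|$. Theorem \ref{thm:random} and Proposition \ref{prop:lower} below give the following.

\begin{cor}
If $\tau_k<\tau<\tau_{k+1}$, then the best expected fidelity with $\ket{\LL_R}$ attainable with $\alpha n^\tau$ queries converges to $\|f_{\le k}\|_\nu^2/d$, where $f(z)=\|\Sigma^{-1/2}z\|$.
\end{cor}

For a single Gaussian column, the expansion in Hermite polynomials is
\[
|z|=\sqrt{2/\pi}\,\Big(1+\frac{z^2-1}2-\frac{z^4-6z^2+3}{24}+\cdots\Big).
\]
This gives $F_1=2/\pi$, $F_2=F_3=3/\pi$ and $F_4=F_5=37/(12\pi)$. For Gaussian rows in any fixed dimension, polynomials are dense in $L_2(\nu)$ and $f$ is not a polynomial. So each fixed fidelity below one is reached with some exponent less than $1/2$, but no single such exponent serves for all fidelities.

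\subsection{General matrices}

For arbitrary matrices we start from the state $\ket{\psi_A}$ of \cite{shao} and erase its second register by a further use of QSVT.

\begin{thm}\label{thm:lev}
Let $A\in\R^{n\times d}$ have known rank $r$. Suppose an $\alpha$-block-encoding of $A$ and a bound $\kappa\ge\alpha/\sigma_r$ are given. For $0<\eps<1/2$, the state $\ket{\LL_R}$ can be prepared with error $\eps$ using $O(\kappa\sqrt{n/r}\,\eps^{-1}\log^2(n/\eps))$ queries.
\end{thm}

\begin{proof}
Define $X\ket j=\ket j\otimes VU^T\ket j$. The singular values of $X$ are the numbers $\sqrt{\LL_j}$, with right singular vectors $\ket j$. If $\ket+$ is the uniform superposition over $[n]$, then $X\ket+=\sqrt{r/n}\,\ket{\psi_A}$.

Assume first that we have a $1$-block-encoding of $X$. Let $p$ be the polynomial of Lemma \ref{lem:qsvt} for $\theta=(\eps/4)\sqrt{r/n}$ and $\xi=\eps^2/16$, and let $m$ be its degree. Apply $p$ to the column $X\ket+$, and then apply $p(X^T)$ with fresh ancillas. The overlap of the result with $\ket0\ket{\LL_R}$ is
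\[
p\big(\sqrt{r/n}\big)\sum_j\frac{\LL_j}r\,p\big(\sqrt{\LL_j}\big)
\ge(1-\xi)\Big(1-\xi-\frac{2n\theta^2}r\Big)\ge1-\frac{\eps^2}4 .
\]
Here we used that the rows with $\sqrt{\LL_j}<\theta$ have total probability at most $n\theta^2/r$.

Lemma \ref{lem:qsvt}, applied to $A^T/\alpha$, block-encodes a matrix within $\xi'$ of $VU^T$ with $O(\kappa\log(1/\xi'))$ queries. This gives a matrix within $\xi'$ of $X$. Using it in place of $X$ changes the overlap by at most $8m\sqrt{\xi'}$. With $\xi'=(\eps^2/(32m))^2$, the overlap is still at least $1-\eps^2/2$. Hence the error is at most $\eps$.
\end{proof}

The cost comes from the restriction to a block-encoding. The second register in \eqref{eq:two} is $((A^TA)^+)^{1/2}A^T\ket j$. If the normalized rows $A^T\ket j$ can also be prepared directly, as in a QRAM data structure, then this register can be computed, and hence erased, by matrix inversion. We show below that a block-encoding alone offers no such shortcut.

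\section{Lower bounds analysis}\label{sec:lower}

For a real $n\times d$ matrix $B$, define the orthogonal matrix
\[
\OO(B)=\exp\begin{pmatrix}0&B\\-B^T&0\end{pmatrix}
\]
acting on $\CC^n\oplus\CC^d$. Its upper right block is $\sin(B)$, in the singular value sense of Section \ref{sec:pre}. Also $\|\OO(B)-\OO(B')\|\le\|B-B'\|$. All our hard instances have this form. We defer measurements, so an algorithm is a sequence of queries and input-independent unitaries.

\subsection{Lower bounds for nonlinear transformations}

We work in the random row model, except that here any $\alpha\ge1$ is allowed. A \emph{linear query} is a query to $\OO(AG/\alpha)$, where $G$ is a real $d\times d$ matrix with $\|G\|\le2$. The matrix $G$ may change from one query to the next, but it does not depend on $A$.

The state of an algorithm is a unit vector $\Psi(z_1,\dots,z_n)$. We view $\Psi$ as an element of the vector-valued space $L_2(\nu^n)$, whose norm and inner product are used throughout this subsection. Let $\Pi_{j,i}$ be the orthogonal projector onto the functions that are polynomials of degree less than $i$ in the variable $z_j$. The coefficients may depend on the other variables in any way. Thus $\Pi_{j,0}=0$, and $\Pi_{j,1}$ is the operator $\E_j$ that averages over $z_j$. Put
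\[
Q_{j,i}=I-\Pi_{j,i},\qquad N_i=\sum_{j=1}^n\|Q_{j,i}\Psi\|^2 .
\]
One may think of $N_i$ as the expected number of rows in which the state has degree at least $i$. Note that $N_0=n$.

\begin{lem}\label{lem:degree}
For each $k$ there is a constant $C$, depending on $\nu$ and $k$, such that after $T$ linear queries
\[
N_i\le n\Big(\frac{CT}{\alpha n}\Big)^{2-2^{1-i}},\qquad 1\le i\le k+1 .
\]
\end{lem}

\begin{proof}
The initial state is constant, so initially $N_i=0$ for $i\ge1$. Input-independent operators commute with every $Q_{j,i}$. Hence only queries change $N_i$.

We run a query as the evolution $\dot\Psi=H\Psi$ for unit time, where $H=\sum_jH_j$ and
\[
H_j=\frac1{\alpha\sqrt n}\begin{pmatrix}0&\ket jz_j^TG\\-G^Tz_j\bra j&0\end{pmatrix}\otimes J .
\]
The diagonal matrix $J$ has entries in $\{0,\pm1\}$ and accounts for controls and inverses. Each $H_j$ is anti-Hermitian, is linear in $z_j$, and has norm at most $2\|z_j\|/(\alpha\sqrt n)$. Let $R_j$ project the query register onto the basis vector $\ket j\in\CC^n$. Then
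\[
H_j=R_jH_j+H_jR_j,\qquad \sum_j\|R_j\Psi\|^2\le1 .
\]
Every function below is bounded in norm by a polynomial in $z_1,\dots,z_n$. Since $\nu$ has finite moments, all inner products exist and we may differentiate under the expectation.

The polynomials of degree at most $k$ form a finite-dimensional subspace of $L_2(\nu)$. So there is a constant $C_0$ with $\E_\nu\|z\|^2|p(z)|^2\le C_0^2\,\E_\nu|p(z)|^2$ for all such $p$. Applying this to each coordinate, with the other variables fixed, gives
\begin{equation}\label{eq:mult}
\|H_j\Phi\|\le\frac{2C_0}{\alpha\sqrt n}\|\Phi\|\qquad\text{for all $\Phi$ in the range of $\Pi_{j,k+1}$.}
\end{equation}

Fix $j$ and $1\le i\le k+1$, and let $\Delta=\Pi_{j,i}-\Pi_{j,i-1}$. Since $H$ is anti-Hermitian,
\[
\frac{d}{dt}\|Q_{j,i}\Psi\|^2
=2\,\mathrm{Re}\,\langle Q_{j,i}\Psi,H\Pi_{j,i}\Psi\rangle
=2\,\mathrm{Re}\,\langle Q_{j,i}\Psi,H_j\Delta\Psi\rangle .
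\]
The second equality holds because $H_{j'}$ does not raise the degree in $z_j$ when $j'\ne j$, and $H_j$ raises it by at most one. Now substitute $H_j=R_jH_j+H_jR_j$ and use \eqref{eq:mult}. Since $R_j$ commutes with $Q_{j,i}$ and $\Delta$,
\[
\Big|\frac{d}{dt}\|Q_{j,i}\Psi\|^2\Big|
\le\frac{4C_0}{\alpha\sqrt n}\,\|R_j\Psi\|\,\big(\|\Delta\Psi\|+\|Q_{j,i}\Psi\|\big)
\le\frac{8C_0}{\alpha\sqrt n}\,\|R_j\Psi\|\,\|Q_{j,i-1}\Psi\| .
\]
Summing over $j$ with the Cauchy--Schwarz inequality gives
\[
|\dot N_i|\le\frac{C}\alpha\sqrt{N_{i-1}/n},\qquad C=8C_0 .
\]
Let $a_i$ be the maximum of $N_i/n$ over the whole computation. Then $a_0=1$ and $a_i\le\frac{CT}{\alpha n}\sqrt{a_{i-1}}$. The lemma follows by induction on $i$.
\end{proof}

The next lemma turns a bound on the degree into a bound on the fidelity. The difficulty is that the discarded workspace may depend on the input. We show that it depends only weakly on a typical row.

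\begin{lem}\label{lem:fidelity}
Let $k\ge0$. An algorithm that makes $T=o(\alpha n^{\tau_{k+1}})$ linear queries has expected fidelity at most $F_k+o(1)$ with $\ket{f_A}$.
\end{lem}

\begin{proof}
We have $(1-\tau_{k+1})(2-2^{-k})=1$. So by Lemma \ref{lem:degree} the final state satisfies
\begin{equation}\label{eq:small}
N_{k+1}=o(1),\qquad N_1=o(n).
\end{equation}

Normalize $\|f\|_\nu=1$. Replacing $f$ by a unit function at distance $\delta$ changes $F_k$ by at most $2\delta$. By the law of large numbers, it changes the expected fidelity by at most $2\delta+o(1)$. So we may assume $|f|\le b$ for a constant $b$.

Let $\Psi_j$ be the component of the final state in which the output register is $\ket j$, regarded as a vector in the workspace. Then $\sum_j\|\Psi_j\|^2\le1$. Define
\[
\gamma=n^{-1/2}\sum_jf(z_j)\Psi_j .
\]
On a given input, the fidelity is the squared length of $\gamma(z_1,\dots,z_n)$ divided by $n^{-1}\sum_jf(z_j)^2$. The denominator has mean one and tends to one in $L_1$, and the fidelity is at most one. Hence $\|\gamma\|\le1$, and the expected fidelity is $\|\gamma\|^2+o(1)$.

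The function $\gamma^{(j)}=n^{-1/2}\sum_{j'\ne j}f(z_{j'})\,\E_j\Psi_{j'}$ does not depend on $z_j$. By the Cauchy--Schwarz inequality,
\[
\|\gamma-\E_j\gamma\|\le\|\gamma-\gamma^{(j)}\|\le b\,n^{-1/2}+b\,\|Q_{j,1}\Psi\| .
\]
Therefore $\sum_j\|\gamma-\E_j\gamma\|^2\le2b^2(1+N_1)$.

Now write $\|\gamma\|^2=n^{-1/2}\sum_j\langle f(z_j)\gamma,\Psi_j\rangle$, and split
\[
f(z_j)\gamma=f_{\le k}(z_j)\,\E_j\gamma+(f-f_{\le k})(z_j)\,\E_j\gamma+f(z_j)(\gamma-\E_j\gamma).
\]
By independence, the first term has norm at most $\sqrt{F_k}\,\|\gamma\|$. The second has norm at most one and lies in the range of $Q_{j,k+1}$, so its inner product with $\Psi_j$ has modulus at most $\|Q_{j,k+1}\Psi\|$. The third has norm at most $b\|\gamma-\E_j\gamma\|$. Summing each part with the Cauchy--Schwarz inequality gives
\[
\|\gamma\|^2\le\sqrt{F_k}\,\|\gamma\|+\sqrt{N_{k+1}}+b^2\sqrt{2(1+N_1)/n}.
\]
By \eqref{eq:small} the last two terms are $o(1)$. Hence $\|\gamma\|^2\le F_k+o(1)$.
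\end{proof}

\begin{prop}\label{prop:lower}
\begin{enumerate}
\item In the random row model there is a choice of $\alpha$-block-encoding of $A$ with the following property. For each $k\ge0$, every algorithm for Problem \ref{prob} with $o(\alpha n^{\tau_{k+1}})$ queries has expected fidelity at most $F_k+o(1)$.
\item Preparing the product in Corollary \ref{cor:product} with any fixed positive fidelity requires $\Omega(n^{\tau_k})$ queries, even for $B=1$.
\item Preparing the square in Theorem \ref{thm:square} with any fixed fidelity above $1/3$ requires $\Omega(n^{1/3})$ queries.
\end{enumerate}
\end{prop}

\begin{proof}
(1). Let $h(x)=\arcsin(\sqrt x)/\sqrt x$. Its Taylor coefficients lie in $[0,1]$. Put $\widehat G=h(A^TA/\alpha^2)$ and $G=h(\Sigma/\alpha^2)$. Then $\sin(A\widehat G/\alpha)=A/\alpha$, so $\OO(A\widehat G/\alpha)$ is an $\alpha$-block-encoding of $A$. Since $\|G\|\le h(1/4)<2$, the unitary $\OO(AG/\alpha)$ is a linear query.

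On the event \eqref{eq:cov}, both arguments of $h$ have norm at most $1/2$ for large $n$. The Taylor series then gives $\|\widehat G-G\|=O(n^{-1/2}\log n)$. So the two unitaries differ by $O(\alpha^{-1}n^{-1/2}\log n)$. Because $\tau_{k+1}<1/2$, replacing one by the other in every query changes the final state by $o(1)$. Now apply Lemma \ref{lem:fidelity}.

(2). Let $\nu$ be uniform on $\{\pm1\}^k$, let $\alpha=1$, and let $f$ be the product of the coordinates. The columns $u_1,\dots,u_k$ of $A$ satisfy the hypotheses of Corollary \ref{cor:product} with $B=1$. The linear query with $G=\frac\pi2\ket a\bra a$ is a state preparation unitary for $u_a$. The function $f$ is orthogonal to all polynomials of lower degree, so $F_{k-1}=0$. By Lemma \ref{lem:fidelity}, $o(n^{\tau_k})$ queries give fidelity $o(1)$. The lemma holds along any subsequence of values of $n$, which gives the claim.

(3). Let $\nu$ be the standard Gaussian on $\R$, let $\alpha=1$, and let $f(z)=z^2$. Then $F_1=1/3$. The unitary $\OO(\frac\pi2u)$ prepares $u=A/\|A\|$. On the event \eqref{eq:cov} it is within $O(n^{-1/2}\log n)$ of the linear query $\OO(\frac\pi2A)$. Conclude as in the first two parts, with $k=1$ in Lemma \ref{lem:fidelity}.
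\end{proof}

\subsection{The lower bound for leverage score states}

To reach the full bound $\sqrt n/\eps$ we use entries with heavy tails. In this subsection $\nu$ is the distribution on $\R$ with density
\[
\frac2{\pi(1+x^2)^2}.
\]
It satisfies $\E_\nu x^2=1$ and $\E_\nu|x|^{5/2}<\infty$. Under this weight, a slowly varying function of bounded norm must be almost affine near the origin.

\begin{lem}\label{lem:band}
There is an absolute constant $\omega>0$ with the following property. Let $q$ be an entire function with $|q(x+iy)|\le C_qe^{\omega|y|}$ for all real $x,y$ and some constant $C_q$. Then $\big\|q(x)-|x|\big\|_\nu>1/10$.
\end{lem}

\begin{proof}
Let $0<\omega\le1$, and suppose that $\|q(x)-|x|\|_\nu\le1/10$. Then $\|q\|_\nu\le11/10$. By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{hormander}, the growth bound implies that the Fourier transform of $q$ is supported in $[-\omega,\omega]$. Fix a Schwartz function $\varphi$ whose Fourier transform equals one on $[-2,2]$. Then $q$ equals its convolution with $\omega\varphi(\omega\,\cdot)$, so
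\[
q''(x)=\omega^3\int q(t)\,\varphi''(\omega(x-t))\,dt .
\]
Let $|x|\le1$ and substitute $v=\omega(x-t)$. Then $1+t^2\le2(1+|v|)^2/\omega^2$. By the Cauchy--Schwarz inequality,
\[
|q''(x)|^2\le\frac\pi2\,\|q\|_\nu^2\,\omega^6\int|\varphi''(\omega(x-t))|^2(1+t^2)^2\,dt
\le2\pi\,\|q\|_\nu^2\,\omega\int|\varphi''(v)|^2(1+|v|)^4\,dv .
\]
So on $[-1,1]$ the function $q$ is within $C\sqrt\omega$ of an affine function, for an absolute constant $C$.

On the other hand, $\int_{-1}^1\big||x|-\ell(x)\big|^2dx\ge1/6$ for every affine $\ell$. The density of $\nu$ is at least $1/(2\pi)$ on $[-1,1]$. Hence
\[
\frac1{10}+C\sqrt\omega\ge\frac1{\sqrt{12\pi}}>0.16 ,
\]
which is false for small enough $\omega$.
\end{proof}

\begin{prop}\label{prop:levlower}
There is an absolute constant $\eps_0>0$ such that the following holds. Let $\kappa\ge2$, $1\le r\le\min(d,n/2)$ and $0<\eps\le\eps_0$. Suppose an algorithm prepares $\ket{\LL_R}$ with error $\eps$ from every $1$-block-encoding of every real $n\times d$ matrix of rank $r$ with $\sigma_r\ge1/\kappa$. Then it makes $\Omega(\kappa\sqrt{n/r}/\eps)$ queries.
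\end{prop}

\begin{proof}
Let $m=\lfloor n/r\rfloor-1$, so that $m\ge n/(3r)$. For a column $a\in\R^{m+1}$, let $A$ be $I_r\otimes a$, padded with zeros to size $n\times d$. A query to $A$ costs one query to $a$. The leverage score state of $A$ is the uniform state on $[r]$ tensored with that of $a$. So it suffices to prove a bound of $\Omega(\kappa\sqrt m/\eps)$ for one column, with rows indexed by $0,\dots,m$.

\emph{The instance.} Put $\eta=20\eps$ and $s=\eta/\sqrt m$. Draw $z_1,\dots,z_m$ independently from $\nu$, and set
\[
v=(1,sz_1,\dots,sz_m)^T,\qquad Y=s^2\sum_jz_j^2=\|v\|^2-1 .
\]
Give the algorithm the unitary $\OO(\frac\pi{2\kappa}v)$, and let $\rho$ be its output. This unitary encodes the column $a=\sin(\frac\pi{2\kappa}\|v\|)\,v/\|v\|$. If $Y\le3$, the angle lies in $[\frac\pi{2\kappa},\frac\pi2]$. Then $\|a\|\ge1/\kappa$, and the input is valid.

\emph{One entry of the output approximates $|x|$.} We claim that for every $z$,
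\begin{equation}\label{eq:col}
\Big(\sum_{j=1}^m\big|\rho_{j0}-s|z_j|\big|^2\Big)^{1/2}\le\eps+2Y^{5/8}.
\end{equation}
Suppose $Y\le3$. The entry $(j,0)$ of the target density matrix is $s|z_j|/(1+Y)$, and $\rho$ is within $\eps$ of the target in operator norm. So the left side is at most $\eps+Y^{3/2}/(1+Y)\le\eps+Y^{5/8}$. If $Y>3$, the left side is at most $1+\sqrt Y\le2Y^{5/8}$. This proves the claim.

By convexity, $\E Y^{5/4}\le\eta^{5/2}\,\E_\nu|x|^{5/2}$. Square \eqref{eq:col}, take expectations and divide by $ms^2=\eta^2$. We find an index $j$ with
\[
\E\big|\rho_{j0}/s-|z_j|\big|^2\le\frac{2\eps^2}{\eta^2}+8\sqrt\eta\;\E_\nu|x|^{5/2}\le\frac1{100},
\]
provided that $\eps_0$ is small enough. Define $q(x)=s^{-1}\,\E[\rho_{j0}\mid z_j=x]$. By Jensen's inequality,
\begin{equation}\label{eq:approx}
\big\|q(x)-|x|\big\|_\nu\le1/10 .
\end{equation}

\emph{This entry is band-limited.} Let the algorithm make $T$ queries, and let $W$ be the product of all its unitaries. Then
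\[
\rho_{j0}=\bra{\mathrm{init}}W^{-1}\big(\ket0\bra j\otimes I\big)W\ket{\mathrm{init}} .
\]
The right side is an entire function of $z_j$. At $z_j=x+iy$, the exponent of each query is an anti-Hermitian matrix plus a matrix of norm at most $\pi s|y|/(2\kappa)$. By the Lie product formula, the query and its inverse have norm at most $e^{\pi s|y|/(2\kappa)}$. So $|\rho_{j0}|\le e^{\pi Ts|y|/\kappa}$, uniformly in the other variables. Averaging over them shows that $q$ is entire and
\[
|q(x+iy)|\le s^{-1}e^{\pi Ts|y|/\kappa}.
\]
By \eqref{eq:approx} and Lemma \ref{lem:band}, we must have $\pi Ts/\kappa>\omega$. Therefore $T>\omega\kappa\sqrt m/(20\pi\eps)$.
\end{proof}

\section{Conclusions}

We have determined the query cost of applying a nonlinear function to quantum amplitudes. On inputs with bounded moments, a polynomial of degree $k$ costs about $n^{\tau_k}$ queries. On random inputs, below $\sqrt n$ queries nothing does better than the best polynomial of the affordable degree. The unentangled leverage score state costs $\widetilde\Theta(\kappa\sqrt{n/r}/\eps)$ queries in the worst case. So the exponential speedup of \cite{shao} applies to sampling and does not extend to this state.

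Several questions remain. Theorem \ref{intro:stair} keeps the row length fixed, and we do not know the thresholds when $d$ grows with $n$. For complex matrices, Algorithm \ref{alg} produces polynomials in the entries but not in their conjugates, so the staircase may differ. For states with a few large entries we have settled only squaring. Finally, Algorithm \ref{alg} stores about $n^{\tau_k}$ quantum registers, and it is open whether a large memory is necessary to beat $\sqrt n$.

\end{document}
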